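# GLOBAL CONVERGENCE OF PENALTY-FREE METHODS FOR LEXICOGRAPHIC NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a general algorithm, with no merit function, for minimizing any finite number of criteria in order of priority. Each criterion is a finite maximum of subanalytic functions with locally Lipschitz gradients, for instance of polynomials. Assuming that the steps are efficient and the iterates bounded, we prove that the whole sequence converges, with finite length and error $O(k^{-b})$ for some $b>0$. The limit satisfies a sequential optimality condition at every level, and for convex data it is a lexicographic minimizer. No constraint qualification is assumed, and the algorithm uses no optimal value or growth exponent. We show that one convex quadratic subproblem and a line search provide an efficient step. We also prove that smoothness and convexity cannot replace subanalyticity: every deterministic algorithm based on evaluating functions and derivatives fails to converge to the solution set of some problem with three convex $C^\infty$ criteria.

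**Key words.** Lexicographic optimization, filter methods, degenerate constraints, global convergence

**AMS subject classifications.** 49M37, 65K05, 90C29, 90C30

## 1. Introduction

Our subject is the lexicographic problem

$$
(P)\qquad \operatorname*{lexmin}_{x\in\mathbb R^n}\ \big(F_1(x),\dots,F_p(x)\big),\qquad F_j(x)=\max_{i\in S_j}f_i(x),
$$

where $S_1,\dots,S_p$ are disjoint, finite, nonempty index sets and the functions $f_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. A solution minimizes $F_1$, minimizes $F_2$ among the minimizers of $F_1$, and so on. Nonlinear programming is the case $p=2$, with the constraint violation as first criterion and the objective as second. Longer lists arise in goal programming and in the control of robots with prioritized tasks [21].

The filter methods of Fletcher and Leyffer [15] treat the two criteria of nonlinear programming without combining them in a merit function. Their global convergence was established by Fletcher, Leyffer and Toint [16], Gonzaga, Karas and Vanti [17] and Wächter and Biegler [24], among others. Ribeiro, Karas and Gonzaga [22] reduced the analysis to one property of the step: near a feasible non-stationary point, the objective must fall by a multiple of the slack that the filter leaves for the infeasibility. This yields a stationary accumulation point. They verified the property for sequential quadratic programming (SQP) under the Mangasarian–Fromovitz constraint qualification.

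A third criterion brings two new difficulties. The first is that the constraints of the third level include the optimality of the second, so the Mangasarian–Fromovitz condition fails at every solution. The second is that these constraints involve optimal values which are unknown, and small errors in them can have large effects.

The classical approach [25] minimizes the criteria in turn, allowing each one to exceed its computed value by a tolerance $\varepsilon$. Consider

$$
F_1(x)=\max\{0,\,-x_1,\,x_1-1,\,(2-x_1)x_2^2\},\qquad F_2(x)=-x_2,\qquad F_3(x)=x_1. \tag{1.1}
$$

The first two criteria select the segment $[0,1]\times\{0\}$, and the solution is the origin. The minimum of $F_2$ subject to $F_1\le\varepsilon$ is at most $-\sqrt\varepsilon$. The third subproblem therefore imposes $x_2\ge\sqrt\varepsilon-\varepsilon$, and hence $x_1\ge 2-(1-\sqrt\varepsilon)^{-2}$. As $\varepsilon\to0$ its solutions tend to $(1,0)$, the worst point of the segment, although every subproblem is solved globally.

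For two convex criteria, Solodov [23] proved convergence to the solution set of a gradient method with a slowly vanishing weight. Rates are available under Hölderian error bounds [12]. Cabot [10] treated several convex criteria, under conditions that tie the weights to the data. For two nonconvex criteria, Cao, Jiang, Yazdandoost Hamedani and Mokhtari [11] bound the work needed to reach approximate stationarity. Pfeiffer and Kheddar [21] apply a filter level by level to nonlinear least-squares hierarchies.

In nonlinear programming, degenerate constraints are handled by sequential optimality conditions. Andreani, Martínez and Svaiter [3] introduced the complementary approximate KKT (CAKKT) condition and proved it, under a Łojasiewicz-type assumption, for the feasible accumulation points of an augmented Lagrangian method. Such points are KKT points under an error bound [2].

Convergence of the whole sequence is usually derived from the Łojasiewicz inequality [1, 19]. Bolte and Pauwels [7] obtained it, with rates, for SQP methods on semialgebraic and analytic problems that satisfy a constraint qualification. Bolte, Hochart and Pauwels [6] secure the qualification by perturbing the constraints. We know of no result on convergence of the iterates for three or more nonconvex criteria.

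Here we prove such a result for every $p$, when the $f_i$ are subanalytic with locally Lipschitz gradients and the iterates are bounded. Boundedness is automatic if $F_1$ is coercive. The iterates converge at a polynomial rate to a point that satisfies the CAKKT condition at each level, and this point solves $(P)$ if the $f_i$ are convex.

From [22] we take the separation of the step from the main algorithm, and the requirement of a decrease proportional to the slack. That requirement involves only the lowest filter entry, so we keep a single bound, as funnel methods do [18]. The new ingredient is the rule that sets the slack of each level to a stationarity measure of the preceding one. A Łojasiewicz inequality valid for unbounded multipliers shows that this slack eventually dominates the errors in all the computed values, whatever the exponents of the problem are.

Section 2 contains the general algorithm and the convergence theorem. Section 3 constructs an SQP step that satisfies its hypotheses. Section 4 shows that the filter SQP method of [22] can fail on degenerate constraints, and that no deterministic derivative-based method converges on all smooth convex problems.

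## 2. The algorithm

We first define stationarity. We then state the algorithm and the hypotheses on the step, and prove convergence. Norms in $\mathbb R^n$ are Euclidean, and distances between vectors of criterion values are taken in the maximum norm.

Fix a level $j$ and a vector $u=(u_1,\dots,u_{j-1})$ of *reference values*, which is empty if $j=1$. Let $T_j=S_1\cup\dots\cup S_{j-1}$ and

$$
c_i(x,u)=\begin{cases} f_i(x)-u_l & \text{if } i\in S_l,\ l<j,\\ f_i(x)-F_j(x) & \text{if } i\in S_j.\end{cases}
$$

The infeasibility at level $j$ and its linearization along a step $z$ are

$$
h_j(x,u)=\max\{0,\ c_i(x,u)\ (i\in T_j)\},\qquad
\ell_j(x,u,z)=\max\{0,\ c_i(x,u)+\nabla f_i(x)^Tz\ (i\in T_j)\}.
$$

Let $\Lambda_j$ be the set of vectors $\lambda\ge0$, indexed by $T_j\cup S_j$, with $\sum_{i\in S_j}\lambda_i=1$. For $r\ge0$ we define the *stationarity measure* $\chi_j\ge 0$ by

$$
\chi_j(x,u,r)^2=\min_{\lambda\in\Lambda_j}\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|^2+\sum_i\lambda_i\big(|c_i(x,u)|+r\big)\Big\}. \tag{2.1}
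$$

This is a convex quadratic program bounded below, so the minimum is attained. Directly from the definition,

$$
r\le\chi_j(x,u,r)^2\le r+\max_{i\in S_j}\|\nabla f_i(x)\|^2 \tag{2.2}
$$

and

$$
\chi_j(x,v,0)\le\chi_j(x,u,r)\qquad\text{whenever }\|u-v\|_\infty\le r. \tag{2.3}
$$

We call $\bar x$ *stationary* if for each $j=1,\dots,p$ there is a sequence $y^s\to\bar x$ such that

$$
\chi_j(y^s,\bar u,0)\to0,\qquad\text{where }\bar u=(F_1(\bar x),\dots,F_{j-1}(\bar x)).
$$

This is the CAKKT condition of [3], written for each of the problems

$$
(P_j)\qquad \text{minimize } F_j(x)\quad\text{subject to}\quad F_l(x)\le F_l(\bar x),\quad l<j.
$$

**Lemma 2.1.** *Every local solution of $(P)$ is stationary. If the $f_i$ are convex, every stationary point solves $(P)$.*

*Proof.* The arguments are those of [3]. A local solution $\bar x$ solves $(P_j)$ in a closed ball centered at $\bar x$. Let $y^s$ minimize

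$$
F_j(x)+s\sum_{i\in T_j}\big(c_i(x,\bar u)^+\big)^2+\|x-\bar x\|^2
$$

in this ball. The minimum is at most $F_j(\bar x)$. Hence $y^s\to\bar x$ and the middle term tends to zero. For large $s$, the optimality condition gives $\lambda\in\Lambda_j$ with $\sum_i\lambda_i\nabla f_i(y^s)=2(\bar x-y^s)$, where $\lambda_ic_i=0$ on $S_j$ and $\lambda_i=2sc_i^+$ on $T_j$. Thus $\chi_j(y^s,\bar u,0)\to0$.

Now let the $f_i$ be convex, $\bar x$ stationary and $x$ feasible for $(P_j)$. Let $\lambda$ attain $\chi_j(y^s,\bar u,0)$. By convexity,

$$
F_j(x)-F_j(y^s)\ge\sum_i\lambda_i\big(c_i(y^s,\bar u)+\nabla f_i(y^s)^T(x-y^s)\big),
$$

and the right-hand side tends to zero. So $\bar x$ solves every $(P_j)$, and therefore $(P)$. $\square$

The algorithm sweeps repeatedly through the levels. At level $j$ it reduces $F_j$, and the region $\{x\mid h_j(x,u)>r\}$ is forbidden. We call $r$ the *slack*.

**Algorithm 2.2.** *General lexicographic algorithm*

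> Given: $x^0\in\mathbb R^n$.
>
> $k=0$
>
> FOR $s=0,1,2,\dots$ (sweep)
>
> > Set $r=4^{-s}$ and let $u$ be empty.
> >
> > FOR $j=1,\dots,p$ (level)
> >
> > > REPEAT
> > >
> > > > *Step:* either compute $x^{k+1}$ with $h_j(x^{k+1},u)\le r$ and $F_j(x^{k+1})<F_j(x^k)$ (serious iteration), or set $x^{k+1}=x^k$ (null iteration).
> > > >
> > > > $k=k+1$
> > >
> > > UNTIL the iteration is null.
> > >
> > > *Update:* set $r=\min\{\chi_j(x^k,u,r),\ (s+1)^{-2}\}$, then append $F_j(x^k)$ to $u$.

There is no separate restoration procedure, since the first $j-1$ levels of a sweep restore feasibility for level $j$. The slack grows within a sweep, and the enlarged slack applies to all the preceding criteria. The bound $(s+1)^{-2}$ is a safeguard, which we shall see is eventually inactive. For equality constrained problems, a tolerance on infeasibility tied to a stationarity measure was used by Bielschowsky and Gomes [4].

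We analyze the algorithm under the following hypotheses.

**H1.** The functions $f_i$ are subanalytic and have locally Lipschitz gradients.

**H2.** The iterates lie in a closed ball $X$.

**H3.** There is $M>0$ such that at every serious iteration, with $\delta_k=\|x^{k+1}-x^k\|$,

$$
F_j(x^k)-F_j(x^{k+1})\ge M\max\big\{r,\ \delta_k\big(\chi_j(x^k,u,r)+\delta_k\big)\big\}.
$$

**H4.** There is $N>0$ such that at every null iteration,

$$
\chi_j(x^k,u,r)^2\le N(r+\|z\|)\qquad\text{for all } z \text{ with }\ell_j(x^k,u,z)\le r/4.
$$

In H3 and H4, $j$, $u$ and $r$ have their values at iteration $k$. We denote by $G>0$ a bound for all the $\|\nabla f_i\|$ on $X$.

Hypothesis H1 holds for real analytic functions and for semialgebraic functions with locally Lipschitz gradients. The first bound in H3 is the counterpart of the efficiency condition of [22], and the second is a strong descent condition as in [1]. Hypothesis H4 allows a level to end only when the stationarity measure is controlled by the slack and by the length of a feasibility step. It does not assume that a short feasibility step exists. In Section 3 both H3 and H4 are obtained with no regularity of the constraints.

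In sweep $s$, let $r_j^s$ be the slack used at level $j$ and $r_{p+1}^s$ the result of the last update. Let $y_j^s$ be the point at which level $j$ ends, and $y_0^s$ the point at which the sweep starts. We write

$$
u_j^s=F_j(y_j^s),\qquad U_j^s=(u_1^s,\dots,u_j^s).
$$

The first lemma collects the elementary properties of the algorithm.

**Lemma 2.3.** *The following statements hold.*

*(i) $4^{-s}=r_1^s\le r_2^s\le\dots\le r_{p+1}^s\le(s+1)^{-2}$.*

*(ii) Every iterate of level $j$ in sweep $s$, including the first, satisfies $h_j(x^k,U_{j-1}^s)\le r_j^s$.*

*(iii) $F_1(x^k)\le F_1(x^0)+2$ for all $k$. In particular, H2 holds if $F_1$ is coercive.*

*(iv) Under H2 and H3, every level ends, and the sweeps $0,\dots,s$ take $O(4^s)$ iterations.*

*Proof.* We have $4^{-s}\le(s+1)^{-2}\le1$, and (2.2) gives $\chi_j\ge\sqrt r\ge r$ for $r\le1$. This proves (i).

Statement (ii) is trivial for $j=1$ and is preserved by the steps. It passes to the next level by (i), because $h_{j+1}(y_j^s,U_j^s)=h_j(y_j^s,U_{j-1}^s)$.

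The first level does not increase $F_1$, and the other levels keep $F_1\le u_1^s+(s+1)^{-2}$. Summing over $s$ gives (iii).

Finally, $F_j$ is bounded on $X$, and each serious iteration of level $j$ in sweep $s$ reduces it by at least $M4^{-s}$. This gives (iv). $\square$

The next two lemmas replace the constraint qualification. Under H1, the restrictions of the $f_i$ and of their gradients to $X$ are globally subanalytic, or *definable* for short. We use the following standard facts [13, 14].

* **(D1)** Sets and functions described from definable ones by first-order formulas, in particular by infima and suprema, are definable.
* **(D2)** A definable subset of $(0,\varepsilon)\times\mathbb R^m$ with nonempty fibers over $(0,\varepsilon)$ contains the graph of a definable map on $(0,\varepsilon)$.
* **(D3)** A definable function $\varphi:(0,\varepsilon)\to\mathbb R$ is differentiable for small $t$. Either it vanishes for small $t$, or there are $a\ne0$ and $q\in\mathbb Q$ such that, as $t\downarrow0$,
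$$
\varphi(t)=(a+o(1))\,t^q,\qquad t\varphi'(t)=(q+o(1))\,\varphi(t).
$$

By (D3), a definable curve $x(t)$ in $X$ has a limit $x(0^+)$. Applying (D3) to $x(t)-x(0^+)$, we find $\nu\in(0,1)$ such that

$$
\|t\,x'(t)\|\le t^\nu\qquad\text{for small }t. \tag{2.4}
$$

Both proofs differentiate along a worst-case curve, a technique used for a single function in [5, 19]. We begin with a Łojasiewicz inequality in which the multipliers may be unbounded.

**Lemma 2.4.** *Assume H1, and fix $j$ and $v\in\mathbb R^{j-1}$. There are a nonempty finite set $W\subset\mathbb R$ and $\theta\in(1/2,1)$ such that*

$$
\operatorname{dist}(F_j(x),W)^\theta\le\chi_j(x,v,0)\qquad\text{for all }x\in X.
$$

*Proof.* Fix $w$ in the compact interval $F_j(X)$ and a sign $e=\pm1$. Let $X_t=\{x\in X\mid F_j(x)=w+et\}$. Either $X_t$ is empty for all $t>0$, or it is nonempty for all small $t>0$. In the latter case, let $m(t)$ be the infimum of $\chi_j(\cdot,v,0)$ on $X_t$.

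By (D1) and (D2) there are definable curves $x(t)\in X_t$ and $\lambda(t)\in\Lambda_j$ such that

$$
\rho(t):=\Big(\|g(t)\|^2+\sum_i\lambda_i(t)|\varphi_i(t)|\Big)^{1/2}\le m(t)+t,
$$

where $g(t)=\sum_i\lambda_i(t)\nabla f_i(x(t))$ and $\varphi_i(t)=c_i(x(t),v)$.

We have $\varphi_i'=\nabla f_i^Tx'$ for $i\in T_j$ and $\varphi_i'=\nabla f_i^Tx'-e$ for $i\in S_j$. The multipliers on $S_j$ add up to one, so

$$
e=g^Tx'-\sum_i\lambda_i\varphi_i'.
$$

By (D3), there is $C>0$ with $|t\varphi_i'|\le C|\varphi_i|$ for all $i$ and small $t$. Multiplying the identity by $t$ and using (2.4), we obtain

$$
t\le t^\nu\rho(t)+C\rho(t)^2.
$$

Hence $\rho(t)\ge\min\{t^{1-\nu}/2,\ \sqrt{t/(2C)}\}$. For any $\theta$ with $\max\{1-\nu,1/2\}<\theta<1$, it follows that $m(t)\ge\rho(t)-t\ge t^\theta$ for small $t$.

Considering both signs, we find $\varepsilon_w\in(0,1)$ and $\theta_w\in(1/2,1)$ such that

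$$
\chi_j(x,v,0)\ge|F_j(x)-w|^{\theta_w}\qquad\text{whenever }x\in X,\ |F_j(x)-w|<\varepsilon_w.
$$

Finitely many intervals $(w-\varepsilon_w,w+\varepsilon_w)$ cover $F_j(X)$. We take for $W$ the set of their centers and for $\theta$ the largest of their exponents. $\square$

**Note.** By induction on $j$, the lemma shows that $(F_1,\dots,F_p)$ takes finitely many values on the stationary points in the interior of $X$. Thus stationarity remains a restrictive condition however degenerate the problem is. In contrast, the Fritz John conditions hold along the whole segment in example (1.1).

We now show that, near the feasible set, a short step always removes most of the linearized infeasibility.

**Lemma 2.5.** *Assume H1, and fix $j$ and $v\in\mathbb R^{j-1}$. There are $\beta,t_0\in(0,1)$ such that every $x\in X$ with $h_j(x,v)\le t_0$ admits a step $z$ with*

$$
\ell_j(x,v,z)\le\tfrac19h_j(x,v)\qquad\text{and}\qquad\|z\|\le h_j(x,v)^\beta.
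$$

*Proof.* If $h_j(x,v)=0$, take $z=0$. The values of $h_j(\cdot,v)$ on $X$ form a compact interval. We may suppose that it contains all small $t>0$, since otherwise nothing remains to be proved. Define

$$
\rho(x)=\min\Big\{1,\ \inf\big\{\|z\|\ \big|\ \ell_j(x,v,z)\le\tfrac19h_j(x,v)\big\}\Big\},
$$

and let $m(t)$ be the supremum of $\rho$ on $\{x\in X\mid h_j(x,v)=t\}$. Choose a definable curve $x(t)\in X$ with $h_j(x(t),v)=t$ and $\rho(x(t))\ge m(t)/2$.

Put $z(t)=-t\,x'(t)$ and $\varphi_i(t)=c_i(x(t),v)$ for $i\in T_j$. The $i$th linearized constraint at $z(t)$ has the value $\varphi_i-t\varphi_i'$. This is zero if $\varphi_i$ vanishes for small $t$. Otherwise it equals $(1-q_i+o(1))\varphi_i$, where $q_i$ is the exponent in (D3). If $q_i\ge1$, this value is $o(t)$. If $q_i<1$, the bound $\varphi_i(t)\le t$ forces $\varphi_i<0$ for small $t$, and the value is negative.

Consequently $\ell_j(x(t),v,z(t))=o(t)$. By (2.4), $m(t)\le2\|z(t)\|\le2t^\nu<t^{\nu/2}<1$ for small $t$. The lemma follows with $\beta=\nu/2$. $\square$

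We return to the algorithm. A nonnegative sequence indexed by $s$ will be called *geometric* if it is $O(q^s)$ for some $q\in(0,1)$. Sums, shifts and positive powers of geometric sequences are geometric.

The next lemma explains the update rule. The slacks tend to zero quickly, but the reference values approach a finite set faster still.

**Lemma 2.6.** *Assume H1–H4. For $j=0,\dots,p$, the sequence $(r_{j+1}^s)$ is geometric, and there is a finite set $V_j\subset\mathbb R^j$ such that*

$$
\operatorname{dist}(U_j^s,V_j)=o(r_{j+1}^s).
$$

*Moreover, for $j\ge1$ and all large $s$,*

$$
r_{j+1}^s=\chi_j(y_j^s,U_{j-1}^s,r_j^s). \tag{2.5}
$$

*Proof.* The case $j=0$ is trivial. Suppose that the statement holds for $j-1$, and abbreviate $y=y_j^s$, $u=U_{j-1}^s$ and $r=r_j^s$. Let $v=v^s$ be a point of $V_{j-1}$ nearest to $u$.

For large $s$ we have $\|u-v\|_\infty\le r/8$, and so $h_j(y,v)\le9r/8$ by Lemma 2.3(ii). Since $V_{j-1}$ is finite, Lemma 2.5 applies with constants independent of $s$. It gives a step $z$ with $\|z\|\le(9r/8)^\beta$ and

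$$
\ell_j(y,u,z)\le\ell_j(y,v,z)+r/8\le r/4.
$$

The level ends with a null iteration at $y$, so H4 yields

$$
\chi_j(y,u,r)^2\le N\big(r+(9r/8)^\beta\big).
$$

Thus $\chi_j(y,u,r)$ is geometric, and it is eventually smaller than $(s+1)^{-2}$. This proves (2.5) and shows that $(r_{j+1}^s)$ is geometric.

For each $v\in V_{j-1}$, let $W(v)$ be the set given by Lemma 2.4, and let $\theta<1$ be the largest of the corresponding exponents. By (2.3) and (2.5), for large $s$,

$$
\operatorname{dist}\big(u_j^s,W(v^s)\big)\le(r_{j+1}^s)^{1/\theta}=o(r_{j+1}^s).
$$

Since $r_j^s\le r_{j+1}^s$, the set $V_j=\{(v,w)\mid v\in V_{j-1},\ w\in W(v)\}$ has the required property. $\square$

Let $\sigma_j^s$ be the sum of the step lengths $\delta_k$ over level $j$ of sweep $s$. We now prove that the reference values converge and that these lengths are summable.

**Lemma 2.7.** *Assume H1–H4. For $j=1,\dots,p$, the sequence $(\sigma_j^s)$ is geometric, and $U_j^s$ converges to a vector $\bar U_j=(\bar u_1,\dots,\bar u_j)$ with*

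$$
\|U_j^s-\bar U_j\|_\infty=o(r_{j+1}^s). \tag{2.6}
$$

*Proof.* Suppose that the statement holds for all levels before $j$. Sweep $s\ge1$ starts at $y_0^s=y_p^{s-1}$, where

$$
F_j(y_0^s)\le u_j^{s-1}+r_p^{s-1}.
$$

This follows from Lemma 2.3(ii) if $j<p$, and from the definition of $u_p^{s-1}$ if $j=p$. The function $F_j$ is $G$-Lipschitz on $X$ and does not increase during level $j$. Hence every iterate $x^k$ of that level satisfies

$$
u_j^s\le F_j(x^k)\le u_j^{s-1}+e_s,\qquad\text{where } e_s=r_p^{s-1}+G\sum_{l<j}\sigma_l^s. \tag{2.7}
$$

The sequence $(e_s)$ is geometric, by Lemma 2.6 and the induction hypothesis. The bounded sequence $(u_j^s)$ therefore has summable increases, and it converges.

By Lemma 2.6, the limit $\bar U_j$ belongs to the finite set $V_j$. For large $s$ it is the point of $V_j$ nearest to $U_j^s$, which proves (2.6). By (2.6) and (2.7), there is a geometric sequence $(\varepsilon_s)$ such that

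$$
t_k:=F_j(x^k)-\bar u_j\in[-\varepsilon_s,\varepsilon_s]
$$

throughout level $j$ of sweep $s$.

Apply Lemma 2.4 with $v=\bar U_{j-1}$. We may add $\bar u_j$ to $W$, and then $\operatorname{dist}(F_j(x^k),W)=|t_k|$ for large $s$. Using (2.3), and (2.6) for the preceding level, we obtain

$$
\chi_j(x^k,U_{j-1}^s,r_j^s)\ge\chi_j(x^k,\bar U_{j-1},0)\ge|t_k|^\theta.
$$

Consider a serious iteration of this level, and let $D=t_k-t_{k+1}$. For large $s$ we have $0<D\le1$. Hypothesis H3 gives $M\delta_k|t_k|^\theta\le D$ and, as $\theta>1/2$, also $\sqrt M\,\delta_k\le\sqrt D\le D^{1-\theta}$. With $C=\max\{M^{-1},M^{-1/2}\}$, we conclude that

$$
\delta_k\le\frac{C\,D}{\max\{|t_k|,D\}^\theta}\le2C\int_{t_{k+1}}^{t_k}|t|^{-\theta}\,dt.
$$

The last inequality holds because $|t|\le2\max\{|t_k|,D\}$ on the interval of integration. Within one level these intervals do not overlap, so

$$
\sigma_j^s\le2C\int_{-\varepsilon_s}^{\varepsilon_s}|t|^{-\theta}\,dt=\frac{4C}{1-\theta}\,\varepsilon_s^{1-\theta}.
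$$

Thus $(\sigma_j^s)$ is geometric. $\square$

We can now prove the main theorem.

**Theorem 2.8.** *Assume H1–H4. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and the limit $\bar x$ of $(x^k)$ has the following properties.*

*(i) There are $b,C>0$ such that $\|x^k-\bar x\|\le Ck^{-b}$ for all $k\ge1$.*

*(ii) The point $\bar x$ is stationary. If the $f_i$ are convex, it solves $(P)$.*

*(iii) Let $\Omega_j$ be the feasible set of $(P_j)$, and suppose that $\operatorname{dist}(x,\Omega_j)=O(h_j(x,\bar U_{j-1}))$ near $\bar x$. Then $\bar x$ is a KKT point of $(P_j)$: there is $\lambda\in\Lambda_j$ with $\sum_i\lambda_i\nabla f_i(\bar x)=0$ and $\lambda_ic_i(\bar x,\bar U_{j-1})=0$ for all $i$. This always applies to $j=1$.*

*Proof.* By Lemma 2.7, the lengths of the sweeps form a geometric sequence. Hence the total length is finite, and there is $b>0$ such that $\|x^k-\bar x\|=O(4^{-bs})$ for the iterates of sweep $s$. These iterates have $k=O(4^s)$ by Lemma 2.3(iv), which proves (i).

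Since $y_j^s\to\bar x$, we have $\bar u_j=F_j(\bar x)$ for all $j$. By (2.3), (2.5) and (2.6), for large $s$,

$$
\chi_j(y_j^s,\bar U_{j-1},0)\le r_{j+1}^s\to0.
$$

So $\bar x$ is stationary, and Lemma 2.1 completes the proof of (ii).

For (iii), write $y=y_j^s$ and $r=r_j^s$, and let $y+z$ be a point of $\Omega_j$ nearest to $y$. Lemma 2.3(ii), (2.6) and the error bound give $\|z\|=O(r)$. By H1, $\ell_j(y,\bar U_{j-1},z)=O(r^2)$. Using (2.6) again, $\ell_j(y,U_{j-1}^s,z)\le r/4$ for large $s$.

Hypothesis H4 now gives $\chi_j(y,U_{j-1}^s,r)^2=O(r)$. The expression in (2.1) is at least $r\sum_i\lambda_i$, so its minimizers are bounded as $s\to\infty$. Any of their accumulation points is the required multiplier. $\square$

It remains to compute a step that satisfies H3 and H4. We do this in the next section.

## 3. Sequential quadratic programming

We obtain the step from a quadratic subproblem whose linearized constraints are relaxed, an idea used by Burke and Han [9]. Here the relaxation is half of the slack, and the other half absorbs the curvature of the constraints.

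**The step computation.** Given $x^k$, $j$, $u$ and $r$, write $c_i=c_i(x^k,u)$ and $g_i=\nabla f_i(x^k)$. The subproblem, in the variables $(d,t)\in\mathbb R^n\times\mathbb R$, is

$$
(QP_k)\qquad
\begin{array}{ll}
\text{minimize} & t+\tfrac12d^TB_kd\\[2pt]
\text{subject to} & c_i+g_i^Td\le t,\quad i\in S_j,\\[2pt]
& c_i+g_i^Td\le r/2,\quad i\in T_j.
\end{array}
$$

We make the following assumption, which is satisfied by $B_k=I$.

**H5.** The matrices $B_k$ are symmetric, with eigenvalues in $[1/\kappa,\kappa]$ for some $\kappa\ge1$.

If $(QP_k)$ is feasible, it has a unique solution $(d,t)$ and at least one multiplier $\lambda\in\Lambda_j$. We choose any such multiplier and set

$$
\mathit{pred}=-t,\qquad \mu=\sum_{i\in T_j}\lambda_i.
$$

**Algorithm 3.1.** *Computation of $x^{k+1}$*

> Data: $x^k$, $j$, $u$, $r$ and constants $\eta,\gamma\in(0,1)$.
>
> IF $(QP_k)$ is infeasible OR $\mathit{pred}<(1+\mu)r/8$,
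>
> > $x^{k+1}=x^k$ (null iteration)
>
> ELSE
>
> > take the first $\tau\in\{1,\gamma,\gamma^2,\dots\}$ such that
> >
> > $h_j(x^k+\tau d,u)\le r$ and $F_j(x^k+\tau d)\le F_j(x^k)-\eta\,\tau\,\mathit{pred}$
> >
> > $x^{k+1}=x^k+\tau d$ (serious iteration)

**Remarks.** The test on $\mathit{pred}$ plays the role of the switching conditions of filter methods [16, 22, 24]. Those conditions compare the predicted reduction with a power of the infeasibility. Here it is compared with $(1+\mu)r$, where $\mu r$ estimates how much of the reduction in $F_j$ is owed to the slack. For degenerate constraints this can be much larger than $r$.

We first extract two estimates from the optimality conditions of the subproblem.

**Lemma 3.2.** *Assume H1, H2 and H5, and let $(QP_k)$ be feasible. Then*

$$
\max\{\chi_j(x^k,u,r)^2,\ \|d\|^2\}\le\kappa\big(\mathit{pred}+3(1+\mu)r\big). \tag{3.1}
$$

*Moreover, every $z$ with $\ell_j(x^k,u,z)\le r/4$ satisfies*

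$$
\tfrac14\mu r\le\mathit{pred}+G\|z\|+\tfrac14\kappa\|z\|^2. \tag{3.2}
$$

*Proof.* The optimality conditions give $\sum_i\lambda_ig_i=-B_kd$ and $\sum_i\lambda_i(c_i+g_i^Td)=t+\mu r/2$. Hence

$$
\mathit{pred}=d^TB_kd-\sum_i\lambda_ic_i+\tfrac12\mu r. \tag{3.3}
$$

We have $c_i\le0$ on $S_j$, and $c_i\le r$ on $T_j$ by Lemma 2.3(ii). Thus $\sum_i\lambda_i|c_i|\le-\sum_i\lambda_ic_i+2\mu r$, and (3.3) yields

$$
d^TB_kd+\sum_i\lambda_i(|c_i|+r)\le\mathit{pred}+3(1+\mu)r.
$$

Both $\|B_kd\|^2$ and $\|d\|^2$ are at most $\kappa\,d^TB_kd$. Using $\lambda$ in (2.1), we obtain (3.1).

For $z$ as in the statement,

$$
\sum_i\lambda_ic_i-d^TB_kz=\sum_i\lambda_i(c_i+g_i^Tz)\le G\|z\|+\tfrac14\mu r.
$$

Eliminating $\sum_i\lambda_ic_i$ by (3.3), we get

$$
\tfrac14\mu r\le\mathit{pred}+G\|z\|+d^TB_kz-d^TB_kd.
$$

Since $d^TB_kz-d^TB_kd\le\frac14z^TB_kz$, this proves (3.2). $\square$

**Theorem 3.3.** *Assume H1 and H5, and let the step of Algorithm 2.2 be computed by Algorithm 3.1. Then every line search terminates. If the iterates are bounded, in particular if $F_1$ is coercive, then H3 and H4 hold, and so do all the conclusions of Theorem 2.8.*

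*Proof.* Write $\chi=\chi_j(x^k,u,r)$. We first assume H2 and consider the two branches of the algorithm.

*First case: $(QP_k)$ is feasible and $\mathit{pred}\ge(1+\mu)r/8$.* By (3.1),

$$
\max\{\chi^2,\|d\|^2\}\le25\kappa\,\mathit{pred}. \tag{3.4}
$$

Some $i\in S_j$ has $c_i=0$, so $\mathit{pred}\le-g_i^Td\le G\|d\|$. With (3.4), this gives $\|d\|\le25\kappa G$. Let $L>0$ be a Lipschitz constant for the gradients on the ball $X$ enlarged by $25\kappa G$, and put $K=25\kappa L/2$. For $\tau\in(0,1]$, Taylor's formula and the constraints of $(QP_k)$ give

$$
F_j(x^k+\tau d)\le F_j(x^k)-\tau\,\mathit{pred}+K\tau^2\mathit{pred},
$$

$$
h_j(x^k+\tau d,u)\le(1-\tau)r+\tfrac12\tau r+K\tau^2\mathit{pred}.
$$

Both tests are therefore passed when $K\tau\le1-\eta$ and $K\tau\,\mathit{pred}\le r/2$. The line search ends with

$$
\tau\ge\gamma\min\Big\{1,\ \frac{1-\eta}{K},\ \frac{r}{2K\,\mathit{pred}}\Big\}.
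$$

Since $\mathit{pred}\ge r/8$, the product $\tau\,\mathit{pred}$ is at least a fixed positive multiple of $r$. Furthermore, $\delta_k=\tau\|d\|$, and (3.4) gives

$$
\delta_k(\chi+\delta_k)\le50\kappa\,\tau\,\mathit{pred}.
$$

The reduction in $F_j$ is at least $\eta\,\tau\,\mathit{pred}$, so H3 holds.

*Second case: the iteration is null.* Let $z$ satisfy $\ell_j(x^k,u,z)\le r/4$. Then $(QP_k)$ is feasible, and hence $\mathit{pred}<(1+\mu)r/8$. From (3.1) and (3.2) we obtain

$$
\chi^2\le4\kappa(1+\mu)r\qquad\text{and}\qquad\mu r\le r+8G\|z\|+2\kappa\|z\|^2.
$$

These inequalities prove H4 when $\|z\|\le1$. When $\|z\|>1$, (2.2) gives $\chi^2\le r+G^2\|z\|$.

Finally, the termination of a single line search does not depend on H2, because the first case applies with any ball $X$ containing $x^k$. If $F_1$ is coercive, H2 follows from Lemma 2.3(iii). $\square$

**Note.** For a nonlinear program with objective $f_0$, let $F_1=h$ be the maximum norm of the constraint violation and let $F_2=f_0$. Assume H1, H5 and bounded iterates. The method then converges, at the rate of Theorem 2.8(i), to a stationary point $\bar x$ of $h$ that satisfies the CAKKT condition for minimizing $f_0$ subject to $h\le h(\bar x)$. If $\bar x$ is feasible and the constraints have a local error bound there, it is a KKT point. For a convex program, feasible or not, $\bar x$ minimizes $f_0$ among the points of least violation.

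## 4. Counterexamples

We now show that the filter SQP method of [22] cannot simply be applied to degenerate constraints. We then show that no deterministic method based on derivatives achieves the convergence in Theorem 2.8 for all smooth convex data.

**Failure of the filter SQP method.** Consider the convex program

$$
\text{minimize } f_0(x)=x_3-10x_1\quad\text{subject to}\quad x_1^2\le0,\quad x_2^2+x_3^2-100^2\le0. \tag{4.1}
$$

Its unique solution is $(0,0,-100)$. By Theorem 3.3, our method converges to it from every starting point.

We apply Algorithms 2.1 and 3.1 of [22], with $h$ the maximum norm of the violation, zero model Hessians, and parameters $\alpha\in(0,1/2]$ and $\xi\in[3/5,1)$. At each iteration, the trial steps minimize the linear model exactly over the linearized constraints and $\|d\|\le\Delta$, for $\Delta=1,\frac12,\frac14,\dots$. The following rules of that method are the only ones we need.

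* Restoration is called only if the linearized constraints have no solution of length at most $\xi\Delta$. Here the feasibility step is taken to be the shortest solution.
* A trial point $y$ is forbidden if $f_0(y)\ge f_0(x^i)-\alpha h(x^i)$ and $h(y)\ge(1-\alpha)h(x^i)$, either for $i=k$ or for some $i<k$ with $f_0(x^{i+1})\ge f_0(x^i)$.
* A trial point that is not forbidden is accepted if its predicted reduction is negative.

**Proposition 4.1.** *There is a nonempty open set of starting points from which this method never calls restoration and converges to a feasible point of (4.1) that is not optimal.*

*Proof.* Write $w=(x_2,x_3)$, and choose $x^0$ with

$$
0.9<x_1^0<1.1,\qquad\|w^0-(80,-60)\|<1,\qquad2<\|w^0\|^2-100^2<4.
$$

Put $\rho=x_1^0/2$ and $\Delta_k=2^{-k}$. We prove by induction that iteration $k$ accepts the radius $\Delta_k$, with

$$
x_1^{k+1}=\rho\Delta_k,\qquad h(x^{k+1})=\|w^{k+1}\|^2-100^2=(1-\rho^2)\Delta_k^2,\qquad f_0(x^{k+1})\ge f_0(x^k)+3\Delta_k.
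$$

Suppose that this holds for the iterations before $k$. Then $x_1^k=2\rho\Delta_k$ and $\|w^k-(80,-60)\|<3$. Also $2\Delta_i^2<h(x^i)<4\Delta_i^2$ for all $i\le k$. The shortest feasibility step has length at most $\rho\Delta_k+h(x^k)/200<\xi\Delta_k$, so restoration is not called for $\Delta\ge\Delta_k$.

For such a radius, the optimal step has $d_1=-\rho\Delta_k$. Its other components $e=(d_2,d_3)$ minimize $d_3$ subject to

$$
\|e\|^2\le\Delta^2-\rho^2\Delta_k^2,\qquad h(x^k)+2(w^k)^Te\le0.
$$

The lowest point of the disc violates the linear constraint, since $x_3^k<0$. The boundary line of that constraint is not horizontal, since $x_2^k\ne0$. Hence both constraints are active, and the trial point $y$ satisfies

$$
h(y)=\|e\|^2=\Delta^2-\rho^2\Delta_k^2,\qquad f_0(y)\ge f_0(x^k)+4\Delta_k-\Delta.
$$

Let $\Delta=\Delta_i$ with $i<k$. Then $h(y)\ge h(x^{i+1})$. We also have $f_0(y)\ge f_0(x^{i+1})$. Indeed, $4\Delta_k>\Delta_i$ if $i+1=k$, and $f_0(x^k)\ge f_0(x^{i+1})+3\Delta_{i+1}$ if $i+1<k$. So $y$ is forbidden.

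For $\Delta=\Delta_k$, we have $h(y)<\Delta_k^2<(1-\alpha)h(x^i)$ for all $i\le k$, and the predicted reduction is negative. So $y$ is accepted, which completes the induction.

The step lengths add up to $2$. The iterates thus converge to a feasible point with $\|w-(80,-60)\|\le3$. $\square$

This does not contradict [22], since (4.1) violates the constraint qualification assumed there. By Lemma 2.1, the limit is not stationary even in the sequential sense.

**Smooth convex criteria.** Let $n=3$, $F_2(x)=x_2$ and $F_3(x)=x_1$. We consider deterministic algorithms that learn about $F_1$ through an oracle. In round $k$, the algorithm names a query point $q^k$ and an estimate $x^k$, both arbitrary functions of the previous answers. It then receives the value and all the derivatives of $F_1$ at $q^k$.

Bolte and Pauwels [8] built smooth convex counterexamples for several particular methods. Zhang, Chen, Xu and Zhang [26] proved finite-time lower bounds for two convex criteria. The next result excludes asymptotic convergence for every algorithm in our class. Its proof uses a resisting oracle in the sense of Nemirovsky and Yudin [20].

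**Theorem 4.2.** *For every such algorithm there is a convex, coercive $C^\infty$ function $F_1$, with minimum value zero, for which both of the following hold.*

*(i) The estimates do not converge to a solution of $\operatorname{lexmin}(F_1,F_2)$.*

*(ii) The distance from $x^k$ to the solution set of $\operatorname{lexmin}(F_1,F_2,F_3)$ is at least $1/3$ for infinitely many $k$.*

*Proof.* For a nonempty compact convex set $C\subset\mathbb R^3$, let $\mathcal G(C)$ be the class of convex $C^\infty$ functions $g\ge0$ that vanish exactly on $C$ and have a positive definite Hessian outside $C$.

This class is nonempty. Write $C$ as a countable intersection of closed balls, with centers $a_i$ and radii $R_i$. Let $\psi(t)=\int_0^te^{-1/\tau}d\tau$ for $t>0$ and $\psi(t)=0$ otherwise. Then $\sum_i\varepsilon_i\psi(\|x-a_i\|^2-R_i^2)$ belongs to $\mathcal G(C)$ if the positive weights $\varepsilon_i$ decrease fast enough.

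We next show how to shrink the zero set without changing earlier answers. Let $g\in\mathcal G(C)$, let $C'\subset C$ be nonempty, compact and convex, and let $Q$ be a finite set disjoint from $C$. Take $\phi\in\mathcal G(C')$ and a smooth, compactly supported $\zeta\ge0$ that equals one on an open set $O\supset C$ and vanishes near $Q$. Then

$$
g+\varepsilon\zeta\phi\in\mathcal G(C')\qquad\text{for all small }\varepsilon>0. \tag{4.2}
$$

Indeed, this function vanishes exactly on $C'$. On $O$ it equals $g+\varepsilon\phi$, whose Hessian is positive semidefinite, and definite outside $C'$. On the compact set $\operatorname{supp}\zeta\setminus O$, the Hessian of $g$ is uniformly positive definite. Elsewhere the function equals $g$.

The oracle maintains a function $g_k\in\mathcal G(C_k)$, where $C_k=K_k\times I_k$ contains none of $q^0,\dots,q^{k-1}$. Here $I_k$ is a nondegenerate compact interval and $K_k$ is the trapezoid

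$$
K_k=\{(x_1,x_2)\mid0\le x_1\le1,\ \ (1-x_1)A_k+x_1A_k'\le x_2\le1\}.
$$

Its bottom corners $(0,A_k)$ and $(1,A_k')$ have distinct heights, both less than one. Let $e_k\in\{0,1\}$ be the first coordinate of the lower corner. We start with $A_0=0$, $A_0'=1/2$, $I_0=[0,1]$ and any $g_0\in\mathcal G(C_0)$.

On receiving $q^k$ and $x^k$, the oracle proceeds as follows.

1. It chooses a nondegenerate compact interval $I_{k+1}\subset I_k$ that does not contain $q_3^k$.
2. If $|x_1^k-e_k|\le1/3$, it raises the lower corner to the height halfway between the other corner and one, so that $e_{k+1}=1-e_k$. We call this a *switch*. Otherwise it keeps $K_{k+1}=K_k$.
3. It obtains $g_{k+1}\in\mathcal G(C_{k+1})$ from (4.2) with $Q=\{q^0,\dots,q^{k-1}\}$. It takes $\varepsilon$ so small that $g_{k+1}-g_k$ and its derivatives up to order $k$ are bounded by $2^{-k}$.
4. It answers with the value and derivatives of $g_{k+1}$ at $q^k$.

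The functions $g_k$ increase and converge, with all their derivatives, to a convex $C^\infty$ function $F_1\ge0$. Its zero set is the nonempty compact set $\bigcap_kC_k$, so it is coercive. Every modification after round $k$ vanishes near $q^k$, so all the answers are correct for $F_1$.

Suppose that there are finitely many switches. Then $K_k$ and $e_k=e$ are eventually constant, and all solutions of both problems have $x_1=e$. But $|x_1^k-e|>1/3$ for all large $k$, which gives (i) and (ii).

Suppose now that there are infinitely many switches. Then $x_1^k\le1/3$ and $x_1^k\ge2/3$ both occur infinitely often, which gives (i). The heights of the corners tend to one, so $\bigcap_kK_k=[0,1]\times\{1\}$. All solutions of the three-level problem thus have $x_1=0$, which gives (ii). $\square$

Since $\min F_1=0$, part (i) concerns the ordinary convex program of minimizing $x_2$ subject to $F_1(x)\le0$. With two smooth convex criteria one can still converge to the solution set [23]. Part (ii) shows that this too is lost with three.

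## 5. Conclusions

We have extended the separation between a main algorithm and an efficient step, introduced for filter methods in [17, 22], to any number of prioritized criteria. For subanalytic data with locally Lipschitz gradients, bounded iterates converge at a polynomial rate to a point that is stationary at every level, and to a solution in the convex case. No constraint qualification is needed, and each step requires one convex quadratic subproblem and a line search. For general smooth convex data, no deterministic algorithm based on derivatives has this convergence property once there are two or more criteria.

The result has limits. In the nonconvex case the limit need not be a local solution. The exponent $b$ depends on the problem and on the region containing the iterates, and the value given by our proof deteriorates with the number of levels. We have not studied fast local convergence or numerical performance.
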